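# AN EXACT SMOOTH ENVELOPE FOR TWO-STAGE STOCHASTIC PROGRAMS WITH LINEARLY BI-PARAMETERIZED QUADRATIC RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-stage stochastic programs in which the first-stage decision enters linearly both the cost and the constraints of a convex quadratic second stage. We assume a convex first stage with a compact feasible set, relatively complete recourse, bounded random data, and a known bound for some primal-dual second-stage solution. We show that the program has an exact reformulation with a Lipschitz gradient, and we derive an algorithm that solves one second-stage problem per sample. If the reciprocals of the batch sizes are summable, every accumulation point is generalized critical with probability 1. With nondecreasing batch sizes and an added random trial step, every accumulation point is a local minimizer. The main result concerns Lebesgue-almost every pair of a first-stage linear cost and a second-stage cost offset that preserves relatively complete recourse. For these instances and suitable batch sizes, the whole sequence converges with probability 1, without trial steps, to a strict local minimizer. The error after $N$ samples is $O(\log\log N/\sqrt N)$. No weak convexity, definability, or Łojasiewicz inequality is assumed.

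**Key words.** two-stage stochastic programming, implicitly convex-concave functions, local minimizers, convergence rate

**AMS subject classifications.** 90C15, 90C26

## 1. Introduction

In classical two-stage stochastic programming, the first-stage decision changes only the right-hand side of the second stage, and the recourse function is convex. A decision such as a price also changes the second-stage cost. The recourse function then has both convex and concave kinks, and first-order criticality can be much weaker than local optimality.

Liu, Cui, Pang, and Sen [18] studied this model and proposed an algorithm that combines regularization, convexification, and sampling (RCS). Their main theorem asserts subsequential convergence to generalized critical points. They named directional stationarity as the ideal target, and they left open sequential convergence, the rate of convergence, and the efficient solution of the sampled subproblems. This paper addresses these questions with a different algorithm, under the assumptions of the next section. Sequential convergence and its rate are obtained for almost every instance, in a sense made precise there.

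## 2. The setting and literature review

The problem is

$$\underset{x\in X\subseteq\mathbb R^n}{\text{minimize}}\quad \zeta(x)\triangleq\varphi(x)+\mathbf E\,[\psi(x,\tilde\xi)],\tag{2.1}$$

where

$$\psi(x,\xi)\triangleq\min_{y\in\mathbb R^{n_2}}\Big\{[f(\xi)+G(\xi)x]^\top y+\tfrac12y^\top Qy\ \Big|\ A(\xi)x+Dy\ge b(\xi)\Big\}.\tag{2.2}$$

The matrices $Q$ and $D\in\mathbb R^{\ell\times n_2}$ are deterministic. The blanket assumptions are those of [18].

**(A)** *$X$ is nonempty, compact, and convex; $\varphi$ is convex on an open convex set containing $X$; and $Q$ is symmetric positive semidefinite.*

**(B)** *For almost all $\xi$, the value $\psi(x,\xi)$ is finite for all $x\in X$.*

**(C)** *The functions $f,G,A,b$ are measurable and essentially bounded.*

We discard the exceptional null sets and often omit the argument $\xi$. Three further conditions appear in [18]:

- **(D)** $[Dv\ge0,\ Qv=0]\Rightarrow v=0$;
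- **(E)** $[D^\top\lambda=0,\ \lambda\ge0]\Rightarrow A(\xi)^\top\lambda=0$;
- **(F)** $\operatorname{Range}G(\xi)\subseteq\operatorname{Range}Q$.

Theorem 5.6 of [18] states that, under (A)–(E), accumulation points of the RCS algorithm are generalized critical with probability 1, and directionally stationary under (F). It requires regularization parameters $\alpha_\nu\downarrow0$ that decay slowly enough, and batch sizes with $\sum_\nu(\alpha_\nu+\rho_{\min}(Q))^{-2}L_\nu^{-1/2}<\infty$. Condition (F) excludes every linear second stage with $G\ne0$. We also note that Step 4 of the proof infers $\sqrt\nu\,\|x^{\nu+1}-x^\nu\|\to0$ from square summability, which in general gives only a vanishing lower limit. Nothing below depends on that theorem.

For $\tau,c\in\mathbb R^n$, let $P(\tau,c)$ be the instance of (2.1) in which $\varphi(x)$ is replaced by $\varphi(x)+c^\top x$ and $f$ by $f+G\tau$. Fix a bounded set $\Theta\ni0$ of offsets $\tau$ for which (B) holds. Under (D), $\Theta$ may be any ball about the origin; without (D), it may have to be a null set. "Almost every instance" refers to Lebesgue measure on $\Theta\times\mathbb R^n$.

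Li and Cui [15] extended the convex-concave viewpoint of [18] to nonlinear recourse. Their partial Moreau envelope is a lower approximation of the recourse function, and their method has critical accumulation points. For explicit difference-of-convex (dc) programs, Themelis, Hermans, and Patrinos [23] and Sun and Sun [22] found an exact smooth reformulation, the difference of two Moreau envelopes. Hu, Qi, Lu, and Yang [13] used it to find nearly critical points from $O(\epsilon^{-4})$ samples. Our envelope is the Moreau–Yosida regularization of a saddle function [2], restricted to the diagonal. For an explicit dc function, it and our noiseless outer step reduce to those of [22, 23]. No dc decomposition is needed here.

Directional stationarity has been obtained for deterministic dc programs [9, 14, 19], and for deterministic Lipschitz, directionally differentiable programs by a random trial step [10]. Sequential convergence is usually derived from a Kurdyka–Łojasiewicz condition; see [1] for stochastic programs. Escape from saddle points by noise goes back to Pemantle [20]. Its nonsmooth versions [3, 4, 5, 6] give local minimizers under weak convexity or subdifferential regularity, and their generic statements concern definable functions. The function $\zeta$ need have none of these properties. Without regularity, subgradient methods can be attracted to nonminimizing points [16, 17].

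The contributions are threefold. All assume (A)–(C) and knowledge of the bound $R$ in Lemma 3.1; none assumes (D) or (E).

1. For every instance, accumulation points are almost surely generalized critical if $\sum1/L_\nu<\infty$, and $O(\epsilon^{-4})$ samples give an $\epsilon$-residual (Theorem 5.3).
2. For almost every instance and suitably growing batches, the whole sequence converges almost surely to a strict local minimizer, at a rate within an iterated logarithm of $N^{-1/2}$ (Theorem 5.4).
3. With a trial step adapted from [10], and nondecreasing $L_\nu$ with $\sum1/L_\nu<\infty$, accumulation points are almost surely local minimizers for every instance. This removes (F) (Theorem 5.5).

## 3. The envelope sampling approach

### 3.1. Truncation

We first give the two occurrences of $x$ in (2.2) separate names, as in [18], and extend the resulting function to the whole space. Let

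$$\mathcal L(y,\lambda;x,z,\xi)\triangleq[f+Gz]^\top y+\tfrac12y^\top Qy+\lambda^\top[b-Ax-Dy],$$

$$\bar\psi_R(x,z,\xi)\triangleq\min_{y\in[-R,R]^{n_2}}\ \max_{\lambda\in[0,R]^\ell}\mathcal L(y,\lambda;x,z,\xi).\tag{3.1}$$

This is a convex quadratic program: it is the second stage with a box on $y$ and an $\ell_1$-penalty on the constraints.

**LEMMA 3.1.** *Under (A)–(C), there is $R>0$ such that, for all $x\in X$, $\tau\in\Theta$, and almost all $\xi$, the second stage of $P(\tau,c)$ at $(x,\xi)$ has a Karush–Kuhn–Tucker (KKT) pair with $\|(y,\lambda)\|_\infty<R$. For any such $R$, the optimal value of that second stage is $\bar\psi_R(x,x+\tau,\xi)$, and every saddle point of (3.1) at $(x,x+\tau,\xi)$ is a KKT pair.*

*Proof.* Put $q=f+G(x+\tau)$ and $h=b-Ax$. A quadratic program with a finite value has a KKT pair. Let $I$ be the support of its multiplier. The system

$$Qy-D^\top\lambda=-q,\qquad Dy\ge h,\qquad (Dy)_I=h_I,\qquad \lambda\ge0,\qquad \lambda_i=0\ \ (i\notin I)$$

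is consistent, and all its solutions are KKT pairs. Hoffman's error bound [12], applied at the origin, gives a solution of norm at most $\kappa_I\|(q,h)\|$, where $\kappa_I$ depends only on $Q$, $D$, and $I$. There are finitely many sets $I$, and $(q,h)$ is bounded. This gives $R$.

Such a pair $(y^*,\lambda^*)$ is a saddle point of (3.1), so the values agree. Let $(y,\lambda)$ be another saddle point. Then $(y^*,\lambda)$ and $(y,\lambda^*)$ are saddle points too. Since $y^*$ is interior to its box, it minimizes $\mathcal L(\bullet,\lambda)$ on $\mathbb R^{n_2}$. So does $y$, which gives the same value. Likewise $\lambda^*$, and hence $\lambda$, maximizes $\mathcal L(y,\bullet)$ on $\mathbb R^\ell_+$. □

Fix such an $R$. Let $\Phi$ be $\varphi$ plus the indicator function of $X$, and put

$$\Psi(x,z)\triangleq\mathbf E[\bar\psi_R(x,z,\tilde\xi)],\qquad K^2\triangleq\sup\|A^\top\lambda\|^2+\sup\|G^\top y\|^2,$$

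where the suprema are over $\xi$ and the boxes in (3.1). The function $\Psi$ is convex in $x$, concave in $z$, and $K$-Lipschitz. Moreover, $\zeta(x)=\Phi(x)+\Psi(x,x)$ on $X$.

We write $\partial_x$ for the subdifferential in $x$ and $\partial_z$ for the superdifferential in $z$. By Danskin's theorem, $\partial_x\bar\psi_R$ and $\partial_z\bar\psi_R$ consist of the vectors $-A^\top\lambda$ and $G^\top y$, respectively, with $(y,\lambda)$ a saddle point of (3.1). The sets $\partial_x\Psi$ and $\partial_z\Psi$ consist of the expectations of measurable selections of these vectors [21, Chapter 7]. The map $\partial_x\Psi\times(-\partial_z\Psi)$ is monotone, locally bounded, and has a closed graph.

### 3.2. The envelope and the algorithm

Fix $\gamma>0$. The function

$$S(x,z;a,a')\triangleq\Phi(x)+\Psi(x,z)+\frac1{2\gamma}\|x-a\|^2-\frac1{2\gamma}\|z-a'\|^2$$

is strongly convex in $x$ and strongly concave in $z$. Its unique saddle point $J(a,a')=(J_x(a,a'),J_z(a,a'))$ is characterized by

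$$\frac{a-x}\gamma\in\partial\Phi(x)+\partial_x\Psi(x,z),\qquad\frac{z-a'}\gamma\in\partial_z\Psi(x,z).\tag{3.2}$$

Define the *envelope* $e$ and the *residual* $r$ by

$$(x(a),z(a))\triangleq J(a,a),\qquad e(a)\triangleq S(x(a),z(a);a,a),\qquad r(a)\triangleq z(a)-x(a).$$

The algorithm is an inexact, perturbed gradient method for $e$.

**The Envelope Sampling (ES) Algorithm**

- **(Initialization)** Choose $a^0\in\mathbb R^n$, $\sigma\ge0$, and positive integers $\{L_\nu\}$.
- **(Inner loop at $a$, of length $L$)** Start from a fixed $x_0\in X$ and $z_0=a$. For $t=0,\dots,L-1$, draw a fresh sample $\xi_t$. Compute a saddle point $(y_t,\lambda_t)$ of (3.1) at $(x_t,z_t,\xi_t)$ by a fixed measurable rule, and set

$$x_{t+1}=\operatorname{prox}_{\frac{\gamma}{t+1}\Phi}\Big(\frac{tx_t+a+\gamma A(\xi_t)^\top\lambda_t}{t+1}\Big),\qquad z_{t+1}=\frac{tz_t+a+\gamma G(\xi_t)^\top y_t}{t+1}.$$

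- **(Main iteration)** Let $(x^\nu,z^\nu)$ be the last iterate of the inner loop at $a^\nu$, of length $L_\nu$. Draw an independent Gaussian vector $\eta^\nu$ with mean zero and covariance $\mathbb I/n$. Set

$$a^{\nu+1}=p^\nu\triangleq a^\nu+x^\nu-z^\nu+\sigma\eta^\nu/\sqrt{L_\nu}.\tag{3.3}$$

Here $\operatorname{prox}_{s\Phi}(u)$ minimizes $s\varphi(x)+\frac12\|x-u\|^2$ over $X$. Each sample costs one second-stage program and one such proximal step. No subproblem couples different scenarios.

The *safeguarded* variant replaces the assignment $a^{\nu+1}=p^\nu$ by the following step.

- **(Trial step)** Draw $q^\nu$ uniformly from the ball of radius $\gamma(K+1)$ about $x^\nu$. For each $a\in\{p^\nu,q^\nu\}$, run the inner loop at $a$ with length $L_\nu$. Let $\hat e(a)$ be the value of $S(\bullet,\bullet;a,a)$ at its output, with $\Psi$ replaced by an average over $L_\nu$ fresh samples. Set $a^{\nu+1}=q^\nu$ if $\hat e(q^\nu)<\hat e(p^\nu)-L_\nu^{-1/4}$, and $a^{\nu+1}=p^\nu$ otherwise.

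## 4. The envelope and generalized critical points

Assumptions (A)–(C) hold throughout this section.

### 4.1. Generalized criticality

A point $\bar x\in X$ is *directionally stationary* if $\zeta'(\bar x;x-\bar x)\ge0$ for all $x\in X$. Every local minimizer has this property. We call $\bar x$ *generalized critical* if

$$0\in\partial\Phi(\bar x)+\partial_x\Psi(\bar x,\bar x)+\partial_z\Psi(\bar x,\bar x).\tag{4.1}$$

**PROPOSITION 4.1.** *A point satisfying (4.1) is generalized critical in the sense of [18, (4.6)]. Under (F), it is directionally stationary.*

*Proof.* Condition [18, (4.6)] is (4.1) for the untruncated lifting, that is, for (3.1) with $R=\infty$. By Lemma 3.1, the last two terms of (4.1) consist of expectations of $-A^\top\lambda$ and $G^\top y$, where $\lambda$ and $y$ are dual and primal optimal in (2.2). Weak duality and the feasibility of $y$ show that these are a subgradient and a supergradient of the untruncated lifting.

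All solutions of (2.2) have the same $Qy$. Under (F), it follows that $\partial_z\Psi(\bar x,\bar x)$ is a singleton $\{\bar v\}$. For $x\in X$ and $v\in\partial_z\Psi(x,x)$, concavity and (4.1) give

$$\zeta(x)\ge\Phi(x)+\Psi(x,\bar x)+v^\top(x-\bar x)\ge\zeta(\bar x)+(v-\bar v)^\top(x-\bar x).$$

Since $v\to\bar v$ as $x\to\bar x$, directional stationarity follows. □

### 4.2. Exactness of the envelope

Adding the inclusions in (3.2) gives

$$r(a)/\gamma\in\partial\Phi(x)+\partial_x\Psi(x,z)+\partial_z\Psi(x,z)\quad\text{at }(x,z)=(x(a),z(a)).\tag{4.2}$$

Thus $\|r(a)\|$ controls both the distance from $z$ to $x$ and the violation of (4.1). Parts (a)–(c) below have dc counterparts in [23].

**PROPOSITION 4.2.** *The following hold for every $\gamma>0$.*

(a) *The maps $J$ and $r$ are 1-Lipschitz, and $\nabla e=r/\gamma$.*

(b) *$e\ge\min_X\zeta$. If $r(a)=0$, then $x(a)$ is generalized critical, $e(a)=\zeta(x(a))$, and $\|a-x(a)\|\le\gamma K$.*

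(c) *If $x\in X$, $v\in\partial_z\Psi(x,x)$, and $a=x-\gamma v$, then $\zeta(x)\ge e(a)+\|x-x(a)\|^2/(2\gamma)$. In particular, $\min e=\min_X\zeta$.*

(d) *Suppose $e(a)\ge e(\bar a)+\mu\|a-\bar a\|^2$ near $\bar a$, with $\mu>0$. Then $\bar x=x(\bar a)$ satisfies, for some $\mu'>0$,*

$$\zeta(x)\ge\zeta(\bar x)+\mu'\|x-\bar x\|^2\quad\text{for all }x\in X\text{ near }\bar x.\tag{4.3}$$

*Proof.* (a) Let $\Delta$ denote differences between two solutions of (3.2). Monotonicity gives

$$\|\Delta x\|^2+\|\Delta z\|^2\le\Delta x^\top\Delta a+\Delta z^\top\Delta a',$$

so $J$ is 1-Lipschitz. When $\Delta a'=\Delta a$, it also gives

$$\|\Delta z-\Delta x\|^2\le2(\Delta x+\Delta z)^\top\Delta a-\|\Delta x+\Delta z\|^2\le\|\Delta a\|^2.$$

The function $S(x,z;a,a)$ is affine in $a$, with slope $(z-x)/\gamma$. The saddle inequalities therefore yield, for all $a$ and $\tilde a$,

$$(\tilde a-a)^\top[z(a)-x(\tilde a)]\le\gamma[e(\tilde a)-e(a)]\le(\tilde a-a)^\top[z(\tilde a)-x(a)].$$

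Continuity of $J$ gives the gradient formula.

(b) We have $e(a)\ge S(x(a),x(a);a,a)=\zeta(x(a))$, with equality if $r(a)=0$. The rest follows from (4.2) and (3.2).

(c) By the choice of $a$, the point $z=x$ maximizes $S(x,\bullet;a,a)$. Hence $\zeta(x)\ge S(x,z(a);a,a)$. The function $S(\bullet,z(a);a,a)$ is $(1/\gamma)$-strongly convex and attains its minimum $e(a)$ at $x(a)$.

(d) Here $r(\bar a)=0$, so $\bar a$ belongs to the convex set $\bar x-\gamma\,\partial_z\Psi(\bar x,\bar x)$. By (b) and (c), $e\le\zeta(\bar x)=e(\bar a)$ on this set. As $\bar a$ is a strict local minimizer, the set equals $\{\bar a\}$. The point $a$ in (c) therefore tends to $\bar a$ as $x\to\bar x$. For $x\in X$ near $\bar x$, we obtain

$$\zeta(x)-\zeta(\bar x)\ge\mu\|a-\bar a\|^2+\|x-x(a)\|^2/(2\gamma).$$

Since $\|x-\bar x\|\le\|x-x(a)\|+\sqrt2\|a-\bar a\|$, inequality (4.3) follows. □

### 4.3. Generic nondegeneracy

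Let $e_{\tau,c}$ and $r_{\tau,c}$ be the envelope and residual of $P(\tau,c)$, formed with the same $R$ and $\gamma$. The next proof applies a Sard-type argument to a proximal parameterization, a device known from convex optimization; see [7].

**PROPOSITION 4.3.** *There is a Lebesgue-null set $\mathcal Z\subset\mathbb R^{2n}$ with the following property. If $(\tau,c)\in(\Theta\times\mathbb R^n)\setminus\mathcal Z$, then $r_{\tau,c}$ has finitely many zeros, and at each of them it is differentiable with a nonsingular derivative.*

*Proof.* Passing to $P(\tau,c)$ adds $c^\top x$ to $\Phi$ and replaces $\Psi(x,z)$ by $\Psi(x,z+\tau)$. Completing the square gives

$$r_{\tau,c}(a)=(J_z-J_x)(a-\gamma c,\ a+\tau)-\tau,$$

where $J$ belongs to the unperturbed problem. Define the Lipschitz map

$$\mathcal H(p,s)\triangleq\big((J_z-J_x)(p,p+s),\ s\big)$$

from $\mathbb R^{2n}$ to itself. With $s=\tau+\gamma c$, we have $r_{\tau,c}(a)=0$ if and only if $\mathcal H(a-\gamma c,s)=(\tau,s)$.

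By Rademacher's theorem, $\mathcal H$ is differentiable off a null set, and a Lipschitz image of that set is null. By the area formula, the image of the set where the Jacobian determinant vanishes is also null [8, Chapter 3]. So for almost every $(\tau,s)$, the map $\mathcal H$ has a nonsingular derivative at every preimage of $(\tau,s)$.

This derivative is block triangular, and its diagonal blocks are the derivative of $r_{\tau,c}$ and the identity. The change of variables $(\tau,c)\mapsto(\tau,s)$ is linear and invertible, which gives $\mathcal Z$. Off $\mathcal Z$, the zeros are isolated. They form a compact set by Proposition 4.2(b), so there are finitely many. □

The offset cannot be omitted from this proposition. Take $X=[-1,1]$, $\varphi(x)=|x|$, and $\psi(x)=\min\{-2xy\mid0\le y\le1\}$, so that $\zeta(x)=-x$. For $\tau=0$ and every $|c|<1$, the envelope is constant on $[0,\gamma(1+c)]$. There $x(a)=0$, which is not directionally stationary.

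## 5. Convergence analysis

### 5.1. Some lemmas

The first lemma bounds the error of the inner loop. Its exponential estimate uses a moment generating function recursion in the manner of [11].

**LEMMA 5.1.** *Let $\delta$ be the distance from $J(a,a)$ to the output of the inner loop at $a$, of length $L$. Then*

$$\mathbf E[\delta^2]\le\frac{4\gamma^2K^2}L\qquad\text{and}\qquad\mathbf E\exp\Big(\frac{L\delta^2}{4\gamma^2K^2}\Big)\le4.$$

*(If $K=0$, then $\delta=0$ and the second bound is omitted.)*

*Proof.* Put $w_t=(x_t,z_t)$ and $w^*=(x^*,z^*)=J(a,a)$. By (3.2), there are $u^*\in\partial_x\Psi(w^*)$ and $v^*\in\partial_z\Psi(w^*)$ such that, for every $t\ge0$,

$$x^*=\operatorname{prox}_{\frac\gamma{t+1}\Phi}\Big(\frac{tx^*+a-\gamma u^*}{t+1}\Big),\qquad z^*=\frac{tz^*+a+\gamma v^*}{t+1}.$$

Let $g^*=(u^*,-v^*)$, $g_t=(-A(\xi_t)^\top\lambda_t,-G(\xi_t)^\top y_t)$, and $d_t=t(w_t-w^*)$. The proximal map is nonexpansive, so $\|d_{t+1}\|\le\|d_t-\gamma(g_t-g^*)\|$. With $s=\gamma^2K^2$, this gives

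$$\|d_{t+1}\|^2\le\|d_t\|^2-2\gamma\,d_t^\top(g_t-g^*)+4s.\tag{5.1}$$

Given the past, the middle term has nonpositive mean, by monotonicity. Since $d_0=0$, we get $\mathbf E\|d_L\|^2\le4sL$, which is the first bound.

Given the past, the middle term of (5.1) also ranges over an interval of length $4\gamma K\|d_t\|$. Hoeffding's lemma yields, for $\theta>0$,

$$\mathbf E\exp(\theta\|d_{t+1}\|^2)\le\exp(4s\theta)\ \mathbf E\exp\big((\theta+2s\theta^2)\|d_t\|^2\big).$$

The numbers $\theta_t=1/(2s(L+t))$ satisfy $\theta_{t+1}+2s\theta_{t+1}^2\le\theta_t$. By induction,

$$\mathbf E\exp(\theta_L\|d_L\|^2)\le\exp\Big(\sum_{t=1}^L\frac2{L+t}\Big)\le4.\qquad\square$$

Let $\mathcal F_\nu$ be the $\sigma$-algebra generated by all draws made before iteration $\nu$. Put

$$\delta_\nu\triangleq\|(x^\nu,z^\nu)-J(a^\nu,a^\nu)\|,\qquad\varepsilon^\nu\triangleq p^\nu-a^\nu+r(a^\nu),\qquad C_0\triangleq8\gamma^2K^2+\sigma^2.$$

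**LEMMA 5.2.** *With or without the trial step,*

$$e(p^\nu)\le e(a^\nu)-\frac{\|r(a^\nu)\|^2}{2\gamma}+\frac{\|\varepsilon^\nu\|^2}{2\gamma},\tag{5.2}$$

$$\mathbf E[\delta_\nu^2\mid\mathcal F_\nu]\le\frac{4\gamma^2K^2}{L_\nu},\qquad\mathbf E[\|\varepsilon^\nu\|^2\mid\mathcal F_\nu]\le\frac{C_0}{L_\nu}.\tag{5.3}$$

*With probability 1,*

$$\delta_\nu+\|\varepsilon^\nu\|=O\big(\sqrt{\log\nu/L_\nu}\big).\tag{5.4}$$

*If $\sum1/L_\nu<\infty$ or $L_\nu/\log\nu\to\infty$, then $\{p^\nu\}$ and $\{a^\nu\}$ are bounded with probability 1.*

*Proof.* Inequality (5.2) is the descent lemma for the $(1/\gamma)$-Lipschitz gradient $r/\gamma$, applied to the step $-r(a^\nu)+\varepsilon^\nu$.

The vector $\varepsilon^\nu$ is the sum of a vector of norm at most $\sqrt2\delta_\nu$ and the independent centered vector $\sigma\eta^\nu/\sqrt{L_\nu}$. Lemma 5.1 therefore gives (5.3). It also gives $\mathbb P(L_\nu\delta_\nu^2>8\gamma^2K^2\log\nu)\le4\nu^{-2}$. Since $\|\eta^\nu\|=O(\sqrt{\log\nu})$ almost surely, the Borel–Cantelli lemma gives (5.4).

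Finally, $z^\nu-a^\nu$ is an average of vectors $\gamma G^\top y_t$. Hence $\|p^\nu-x^\nu\|\le\gamma K+\sigma\|\eta^\nu\|/\sqrt{L_\nu}$. The last term tends to zero almost surely under either condition. Also $x^\nu\in X$ and $\|q^\nu-x^\nu\|\le\gamma(K+1)$. □

### 5.2. Convergence theorems

In all three theorems, $R$ is as in Lemma 3.1, while $\gamma>0$ and $a^0$ are arbitrary.

**THEOREM 5.3 (every instance).** *Under (A)–(C), the ES algorithm satisfies, for every $T\ge1$,*

$$\sum_{\nu<T}\mathbf E\|r(a^\nu)\|^2\le2\gamma\big[e(a^0)-\min_X\zeta\big]+C_0\sum_{\nu<T}\frac1{L_\nu}.\tag{5.5}$$

*If $\sum1/L_\nu<\infty$, then with probability 1 the values $\zeta(x^\nu)$ converge and every accumulation point of $\{x^\nu\}$ is generalized critical. Under (F), these points are directionally stationary.*

Take $L_\nu=T$ for $\nu<T$, and choose $\nu<T$ uniformly at random. Then $\mathbf E\|r(a^\nu)\|^2$ and $\mathbf E\|x^\nu-x(a^\nu)\|^2$ are $O(1/T)$. So $O(\epsilon^{-4})$ samples make both quantities at most $\epsilon$ in root mean square.

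**THEOREM 5.4 (almost every instance).** *Assume (A)–(C), and let $(\tau,c)\in(\Theta\times\mathbb R^n)\setminus\mathcal Z$, where $\mathcal Z$ is the null set of Proposition 4.3. Apply the ES algorithm to $P(\tau,c)$ with $\sigma>0$ and nondecreasing batch sizes such that*

$$L_\nu/\log\nu\to\infty\qquad\text{and}\qquad L_{\nu+1}/L_\nu\to1.\tag{5.6}$$

*Then, with probability 1, $\{x^\nu\}$ converges to a local minimizer $\bar x$ of $P(\tau,c)$ at which the objective has the quadratic growth (4.3), and*

$$\|x^\nu-\bar x\|=O\big(\sqrt{\log\nu/L_\nu}\big).\tag{5.7}$$

*If $L_\nu=\lceil\exp(\nu/\log\nu)\rceil$ for $\nu\ge3$, and $N_\nu=\sum_{k\le\nu}L_k$ is the number of samples used, then*

$$\|x^\nu-\bar x\|=O\big(\log\log N_\nu/\sqrt{N_\nu}\big).$$

*The limit and the implied constants may depend on the instance and on the sample path.*

For batch sizes $L_\nu=\lceil\nu^\beta\rceil$, the condition in [18] needs at least $\beta>2$. Theorem 5.3 needs $\beta>1$, and Theorem 5.4 allows every $\beta>0$.

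The exponent $1/2$ of $N_\nu$ is the best that can be guaranteed, because the class contains the estimation of a mean. To see this, take $\varphi(x)=x^2/2$, $G(\xi)=-\xi$, and the constraint $y=1$.

If $\Theta$ contains a ball about the origin, one may draw $(\tau,c)$ uniformly from a small ball. Theorem 5.4 then applies with probability 1, and the objective changes by at most $K\|\tau\|+\|c\|\max_X\|x\|$.

**THEOREM 5.5 (every instance, with trial steps).** *Assume (A)–(C), and let $\{L_\nu\}$ be nondecreasing with $\sum1/L_\nu<\infty$. With probability 1, every accumulation point of the sequence $\{x^\nu\}$ of the safeguarded algorithm is a local minimizer of (2.1), and hence directionally stationary. If the instance is $P(\tau,c)$ with $(\tau,c)\notin\mathcal Z$, and $L_{\nu+1}/L_\nu\to1$, then with probability 1 the whole sequence converges, and (4.3) and (5.7) hold.*

The trial step is a random search, and we claim no efficiency estimate for it. Theorem 5.4 does not use it.

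### 5.3. Proof of Theorem 5.3

Sum (5.2), use $e\ge\min_X\zeta$, and take expectations. With (5.3), this gives (5.5).

Suppose $\sum1/L_\nu<\infty$. By (5.3), $\sum(\delta_\nu^2+\|\varepsilon^\nu\|^2)<\infty$ almost surely. By (5.2), $e(a^\nu)$ then converges to some $e_\infty$, and $r(a^\nu)\to0$.

Let $x^\nu\to\bar x$ along a subsequence. Along a further subsequence, $a^\nu\to\bar a$. Then $r(\bar a)=0$ and $\bar x=x(\bar a)$. By Proposition 4.2(b), $\bar x$ is generalized critical and $\zeta(\bar x)=e_\infty$. Compactness of $X$ gives $\zeta(x^\nu)\to e_\infty$. The last assertion is Proposition 4.1. □

### 5.4. Proof of Theorem 5.4

We drop the subscripts $\tau,c$. The proof has five steps.

1. The sequence $\{a^\nu\}$ converges to a zero $\bar a$ of $r$.
2. If it stays near $\bar a$, its values eventually exceed $e(\bar a)-M/L_\nu$ for a constant $M$.
3. It then comes within $O(L_\nu^{-1/2})$ of $\bar a$ infinitely often.
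4. At a saddle point, the Gaussian term makes Steps 2 and 3 incompatible.
5. The rate follows from a local contraction.

*Step 1.* Almost surely, $\{a^\nu\}$ lies in a compact set $\mathcal A$ and $\varepsilon^\nu\to0$. Suppose that $\liminf e(a^\nu)<\limsup e(a^\nu)$. Since $e$ has finitely many critical values, we can choose an interval $[s,t]$, $s<t$, that lies strictly between these limits and contains no critical value. Then $\|r\|\ge m_0>0$ on $\mathcal A\cap\{s\le e\le t\}$.

For large $\nu$, we have $\|\varepsilon^\nu\|<m_0$ and $\|\varepsilon^\nu\|^2<2\gamma(t-s)$. For such $\nu$, (5.2) shows that $e(a^\nu)\le t$ implies $e(a^{\nu+1})\le t$. This contradicts the choice of $t$.

So $e(a^\nu)$ converges, and (5.2) gives $r(a^\nu)\to0$. Consequently $a^{\nu+1}-a^\nu\to0$. As $r$ has finitely many zeros, $\{a^\nu\}$ converges to one of them.

Now fix a zero $\bar a$ of $r$. The derivative $H$ of $\nabla e$ at $\bar a$ exists and is nonsingular. It is symmetric, being a second Fréchet derivative, and

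$$e(\bar a+d)=e(\bar a)+\tfrac12d^\top Hd+o(\|d\|^2).\tag{5.8}$$

Hence there are $\kappa>1$ and a closed ball $B$ about $\bar a$ such that

$$\|a-\bar a\|\le\kappa\|r(a)\|,\qquad|e(a)-e(\bar a)|\le\frac\kappa{2\gamma}\|r(a)\|^2\qquad(a\in B).\tag{5.9}$$

Put $U_\nu=e(a^\nu)-e(\bar a)$, $\chi_\nu=L_\nu\|\varepsilon^\nu\|^2/(2\gamma)$, and $C_1=C_0/(2\gamma)$. Then $\mathbf E[\chi_\nu\mid\mathcal F_\nu]\le C_1$. Whenever $a^\nu\in B$,

$$U_{\nu+1}\le U_\nu-|U_\nu|/\kappa+\chi_\nu/L_\nu.\tag{5.10}$$

Let $E_m$ be the event that $a^\nu\in B$ for all $\nu\ge m$. The event $\{a^\nu\to\bar a\}$ is contained in $\bigcup_mE_m$. Fix $m$.

*Step 2.* Let $\omega=1+1/\kappa$ and $M=4\kappa C_1$. Define $W_\nu=\sum_{i\ge0}\omega^{-i-1}\chi_{\nu+i}$. Since $\mathbf E[W_\nu\mid\mathcal F_\nu]\le\kappa C_1$, we have $\mathbb P(W_\nu>M/2\mid\mathcal F_\nu)\le1/2$.

On $E_m$, (5.10) gives $U_{k+1}\le\omega U_k+\chi_k/L_k$ for $k\ge m$. The batch sizes are nondecreasing, so

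$$U_{\nu+j}\le\omega^j\,(U_\nu+W_\nu/L_\nu)\qquad(\nu\ge m,\ j\ge0).$$

If $L_\nu U_\nu\le-M$ and $W_\nu\le M/2$, the right side tends to $-\infty$ as $j\to\infty$. This is impossible, since $e$ is bounded below. Therefore $\mathbb P(E_m\mid\mathcal F_\nu)\le1/2$ on the event $\{L_\nu U_\nu\le-M\}$.

By Lévy's zero–one law [24], $\mathbb P(E_m\mid\mathcal F_\nu)\to1$ almost surely on $E_m$. Thus

$$L_\nu U_\nu>-M\quad\text{for all large }\nu,\ \text{almost surely on }E_m.\tag{5.11}$$

*Step 3.* For $\nu\ge m$, let $Y_\nu=L_\nu\max(U_\nu,0)$ if $a^m,\dots,a^\nu\in B$, and let $Y_\nu=0$ otherwise. By (5.10),

$$\mathbf E\,Y_{\nu+1}\le\frac{L_{\nu+1}}{L_\nu}\Big[\Big(1-\frac1\kappa\Big)\mathbf E\,Y_\nu+C_1\Big].$$

The variable $Y_m$ is bounded and $L_{\nu+1}/L_\nu\to1$, so $\sup_\nu\mathbf E\,Y_\nu<\infty$. Fatou's lemma gives $\liminf(Y_\nu+\chi_\nu)<\infty$ almost surely.

On $E_m$, inequalities (5.2) and (5.11) give, for large $\nu$,

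$$\frac{L_\nu\|r(a^\nu)\|^2}{2\gamma}\le L_\nu U_\nu-L_\nu U_{\nu+1}+\chi_\nu\le Y_\nu+M+\chi_\nu.$$

Together with (5.9), this shows that

$$\liminf_{\nu\to\infty}\sqrt{L_\nu}\,\|a^\nu-\bar a\|<\infty\quad\text{almost surely on }E_m.\tag{5.12}$$

*Step 4.* Suppose $H$ has a negative eigenvalue. Choose a closed ball $B'$ of positive radius on which $\frac12d^\top Hd\le-2M$. Fix an integer $j$, and let $V_\nu$ be the $\mathcal F_\nu$-measurable event $\{\sqrt{L_\nu}\|a^\nu-\bar a\|\le j\}$.

By (5.3), $\sqrt{2L_\nu}\,\delta_\nu\le4\gamma K$ with conditional probability at least $1/2$. When this bound and $V_\nu$ both hold, the Lipschitz property of $r$ gives

$$\sqrt{L_\nu}\,\|a^\nu+x^\nu-z^\nu-\bar a\|\le2j+4\gamma K.$$

The vector $\sigma\eta^\nu$ is independent of $(a^\nu,x^\nu,z^\nu)$ and has a positive continuous density. Hence there is $\pi_j>0$, independent of $\nu$, such that

$$\mathbb P\big(\sqrt{L_\nu}\,(a^{\nu+1}-\bar a)\in B'\ \big|\ \mathcal F_\nu\big)\ge\pi_j\quad\text{on }V_\nu.$$

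For large $\nu$, this inclusion and (5.8) imply $L_{\nu+1}U_{\nu+1}\le L_\nu U_{\nu+1}\le-M$.

By the conditional Borel–Cantelli lemma [24], almost surely, if $V_\nu$ occurs infinitely often, then $L_\nu U_\nu\le-M$ infinitely often. By (5.12), almost surely on $E_m$, the events $V_\nu$ do occur infinitely often for some $j$. In view of (5.11), $\mathbb P(E_m)=0$.

This holds for every $m$ and for each of the finitely many zeros at which $H$ is not positive definite. So the limit $\bar a$ almost surely has $H\succ0$. By (5.8) and Proposition 4.2(d), $\bar x=x(\bar a)$ satisfies (4.3).

*Step 5.* Put $\rho_\nu=\log\nu/L_\nu$. For large $\nu$ we have $U_\nu\ge0$, and (5.10) and (5.4) give

$$U_{\nu+1}\le(1-1/\kappa)U_\nu+O(\rho_\nu).$$

Since $\rho_{\nu+1}/\rho_\nu\to1$, it follows that $U_\nu=O(\rho_\nu)$. By (5.8), $\|a^\nu-\bar a\|=O(\sqrt{\rho_\nu})$. Now $\|x^\nu-\bar x\|\le\delta_\nu+\sqrt2\|a^\nu-\bar a\|$, which proves (5.7).

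The batch sizes $\lceil\exp(\nu/\log\nu)\rceil$ satisfy (5.6). The derivative of $t/\log t$ is at least $1/(2\log\nu)$ on $[8,\nu]$. Comparison with a geometric series then gives $N_\nu=O(L_\nu\log\nu)$. Also $\log N_\nu\ge\nu/\log\nu$, so $\log\nu=O(\log\log N_\nu)$. Substituting these bounds in (5.7) completes the proof. □

### 5.5. Proof of Theorem 5.5

*Step 1: the test is eventually correct.* A nondecreasing sequence with $\sum1/L_\nu<\infty$ satisfies $L_\nu/\nu\to\infty$. The points $p^\nu$ and $q^\nu$ are almost surely bounded.

On bounded sets with $x\in X$, the function $S$ is Lipschitz, and $|\bar\psi_R(x,z,\xi)|\le C(1+\|z\|)$ for a constant $C$. Apply Lemma 5.1 and Hoeffding's inequality conditionally, followed by the Borel–Cantelli lemma. Almost surely, for $a\in\{p^\nu,q^\nu\}$,

$$|\hat e(a)-e(a)|=O\big(\sqrt{\log\nu/L_\nu}\big)=o(L_\nu^{-1/4}).$$

For large $\nu$, acceptance of $q^\nu$ therefore implies

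$$e(q^\nu)\le e(p^\nu)-\tfrac12L_\nu^{-1/4}.\tag{5.13}$$

So (5.2) eventually holds with $a^{\nu+1}$ in place of $p^\nu$. As in subsection 5.3, $r(a^\nu)\to0$, both $e(a^\nu)$ and $e(p^\nu)$ tend to a limit $e_\infty$, and $\zeta(\bar x)=e_\infty$ at every accumulation point $\bar x$ of $\{x^\nu\}$.

*Step 2: local minimality.* Consider the countably many closed balls with rational center and positive rational radius. By the conditional Borel–Cantelli lemma, almost surely each such ball that lies in the trial ball infinitely often also contains $q^\nu$ infinitely often.

Let $O$ be the open ball of radius $\gamma(K+1)$ about an accumulation point $\bar x$. We claim that $e\ge e_\infty$ on $O$. Otherwise, some rational ball $B''\subset O$ has $\max_{B''}e<e_\infty$. It lies in the trial ball whenever $x^\nu$ is close enough to $\bar x$. So points $q^\nu\in B''$ are drawn and accepted infinitely often, contradicting $e(a^\nu)\to e_\infty$.

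If $x\in X$ and $\|x-\bar x\|<\gamma$, the point $a$ in Proposition 4.2(c) lies in $O$. Hence $\zeta(x)\ge e(a)\ge e_\infty=\zeta(\bar x)$.

*Step 3: generic instances.* Let $(\tau,c)\notin\mathcal Z$. Each accumulation point $\bar a$ of $\{a^\nu\}$ lies in the ball $O$ about $x(\bar a)$, by Proposition 4.2(b). By Step 2 it is a local minimizer of $e$, so its Hessian is positive definite.

There are finitely many such points. For large $\nu$, (5.9) therefore gives $0\le e(a^\nu)-e_\infty\le\kappa\|r(a^\nu)\|^2/(2\gamma)$ with a common $\kappa$. The recursion in Step 5 of subsection 5.4 and (5.2) then show that $e(a^\nu)$ and $e(p^\nu)$ are at most $e_\infty+O(\log\nu/L_\nu)$.

By (5.13), an acceptance at a large $\nu$ would give $e(a^{\nu+1})<e_\infty$, which is impossible. So only finitely many trials are accepted, and $a^{\nu+1}-a^\nu\to0$. The sequence converges, and (4.3) and (5.7) follow as in subsection 5.4. □

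## 6. Conclusions

Under (A)–(C), the convex-concave lifting of a bi-parameterized recourse function yields an exact smooth reformulation. Given the bound $R$, it can be minimized with one second-stage solve per sample. For almost every instance and suitable batch sizes, the iterates converge almost surely to a strict local minimizer at nearly the statistical rate. For every instance, a trial step makes all accumulation points local minimizers.

We have not proved sequential convergence on the exceptional null set of instances. The results concern the ES algorithm and not the RCS algorithm, and we have not tested the method numerically. Removing the iterated logarithm from the rate, and adapting $R$ during the run, remain open.
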